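\documentclass[amsmath,amssymb,pre]{revtex4}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{On the exact range of validity of the supersymmetric TAP complexity\\ in the SK model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the mean of the sum of $e^{-x\beta F}$, $x\ge0$, over the nonzero stationary points of the Thouless-Anderson-Palmer (TAP) free energy $F$, in the zero-field Sherrington-Kirkpatrick model with GOE couplings. The modulus of the Hessian determinant is kept. At every temperature below the critical one, we prove that the growth rate of this mean equals the Becchi-Rouet-Stora-Tyutin (BRST) supersymmetric value if and only if the replicon of the supersymmetric solution is nonnegative. This happens for $x\ge x_c(\beta)$, where $0<x_c<1$. For $x<x_c$ the true rate is strictly larger. We also prove that the variational problem for the rate always has a maximizer obeying Plefka's condition, which justifies the choice $B=0$ of Bray and Moore.
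\end{abstract}

\maketitle

\section{Introduction}

Two formulas have been proposed for the mean number of solutions of the TAP equations \cite{tap} in the Sherrington-Kirkpatrick (SK) model. They come from two saddle points of one action. The first is due to Bray and Moore (BM) \cite{bm}. The second was obtained by Cavagna, Giardina, Parisi and M\'ezard (CGPM) \cite{cgpm}, who imposed the Ward identities of a BRST supersymmetry and recovered the free energy at one step of replica symmetry breaking (1RSB). The ensuing debate asked which formula describes the metastable states, and it favoured BM \cite{clpr,abm}. However, the supersymmetric solution is a family indexed by the 1RSB breaking point $x$. Here we ask for which members of the family it gives the true mean count, and we answer at every $\beta>1$.

Let $J$ be symmetric, with independent centred Gaussian entries of variance $(1+\delta_{ij})/N$. We include the diagonal, as in \cite{fmm}. For $m\in(-1,1)^N$ put $h_i=\tanh^{-1}m_i$, $q=|m|^2/N$ and $b=\beta^2$. The TAP free energy is
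\begin{equation}
\beta F(m)=-\frac\beta2\,m\cdot Jm+\sum_i\,[m_ih_i-\log2\cosh h_i]-\frac{Nb}4(1-q)^2 .
\end{equation}
We weight its stationary points as in \cite{ddy,monasson}, leaving out the paramagnetic one:
\begin{equation}
\phi(x)=\lim_{N\to\infty}\frac1N\log\E\sum_{m\ne0,\ \nabla F(m)=0}e^{-x\beta F(m)},\qquad x\ge0 .
\label{phi}
\end{equation}
The parameter called $u$ in \cite{bm,cgpm} is $-x$.

To state the supersymmetric prediction, let $\nu_s$ be the probability density proportional to $e^{-h^2/2s}\cosh^xh$. Let $q_s$ and $P_s$ be the averages of $\tanh^2h$ and $\cosh^{-4}h$ under $\nu_s$. Define
\begin{equation}
\psi(q)=\frac{xb}4\left[(1-q)^2-xq^2\right]+\log\int\frac{dh}{\sqrt{2\pi bq}}\,e^{-h^2/2bq}(2\cosh h)^x ,
\end{equation}
which is $-x\beta F_{1RSB}$. The prediction is
\begin{equation}
\Psi(x)=\max\{\psi(s/b):\ s>0,\ q_s=s/b\}.
\label{Psi}
\end{equation}
We call a root of $q_s=s/b$ a supersymmetric solution. Its replicon is $1-bP_s$. For $x\le2$ there is exactly one such solution, and its replicon vanishes at exactly one point $x_c(\beta)\in(0,1)$ (Lemma 1). This is the de Almeida-Thouless instability \cite{at} at finite replica number, found by Kondor \cite{kondor}.

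\medskip\noindent{\bf Theorem 1.} {\it For every $\beta>1$ and $x\ge0$ the limit (\ref{phi}) exists, and}
\[
\phi(x)=\Psi(x)\quad\text{if }x\ge x_c(\beta),\qquad\qquad\phi(x)>\Psi(x)\quad\text{if }0\le x<x_c(\beta).
\]

The closest earlier idea is that of Crisanti, Leuzzi and Rizzo \cite{clr}. In the Ising $p$-spin model they found numerically that the two saddle points cross where the replicon vanishes, and they explained this by a degeneracy of the Hessian of the action. For the SK model, \cite{clpr} found numerically that the supersymmetric branch of positive complexity has a negative replicon. The BM solution was shown in \cite{abm,pr}, following \cite{kurchan}, to carry a zero mode. These arguments concern individual saddle points. They do not exclude a distant maximizer that overtakes the supersymmetric one while it is still stable.

On the rigorous side, Fan, Mei and Montanari \cite{fmm} proved an upper bound of BM form, and Belius, Concetti and Genovese \cite{bcg} computed the BM determinant. For the generalized TAP free energy, Boursier \cite{bou1,bou2} and Pei \cite{pei} count stationary points that are constrained to be supersymmetric. In \cite{bou2} the supersymmetric formula is identified with a probability of existence, under a strict Plefka condition. That paper also asks whether the formula gives the unrestricted mean count, and shows by spherical examples that it need not. Theorem 1 decides this question for the classical TAP free energy of the SK model. It is similar in spirit to Lopatto's theorem that the de Almeida-Thouless condition suffices for replica symmetry in a field \cite{lop}, but it does not use that result.

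The main task is global: we must exclude every competitor of the supersymmetric solution, including at $x=x_c$, where the maximum is degenerate. Section II describes that solution. Section III reduces $\phi$ to a variational problem, along the lines of \cite{fmm,bcg}. In Section IV we show that this problem has a maximizer obeying Plefka's condition \cite{plefka}. In Section V we show that such a maximizer can break the supersymmetry only if the replicon is negative, and we finish the proof. Section VI treats the Legendre transform and the statics, and Section VII concludes.

\section{The supersymmetric solution}

Throughout, $b>1$, $x\ge0$, $m=\tanh h$ and $n=1-m^2$. An even function is called increasing if it increases on the positive half-line. We often use that two increasing functions are positively correlated. For a density proportional to $e^V$ with Gaussian tails we also use
\begin{equation}
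\av{f'}=-\av{fV'}.
\label{ibp}
\end{equation}
Since $q_s/s$ tends to $1$ as $s\to0$ and to $0$ as $s\to\infty$, supersymmetric solutions exist and form a compact set.

\medskip\noindent{\bf Lemma 1.} {\it For $x\le2$ the ratio $q_s/s$ is strictly decreasing, so there is a unique solution $s^*$. There is $x_c\in(0,1)$ such that $bP_{s^*}>1$ for $x<x_c$, $bP_{s^*}=1$ at $x_c$, and every solution has $bP_s<1$ for $x>x_c$.}

\medskip\noindent{\it Proof.} Under $\nu_s$, (\ref{ibp}) gives
\begin{equation}
\av{hm}=s(1-q_s+xq_s),\qquad\av{h^2}=s(1+x\av{hm}).
\label{hm}
\end{equation}
The strict inequality $\av{hm}^2<q_s\av{h^2}$ then becomes
\begin{equation}
(1-q_s)\av{hm}<q_s .
\label{cs}
\end{equation}
Taking $f=h(m^2-q_s)$ in (\ref{ibp}), we get
\[
s\,\partial_sq_s=\frac{\av{h^2(m^2-q_s)}}{2s}=\Big(1-\frac x2\Big)\av{hmn}+\frac x2(1-q_s)\av{hm}.
\]
For $x\le2$ this is less than $q_s$, by (\ref{cs}) and $hmn\le m^2$. This proves the first claim.

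Increasing $s$ or $x$ multiplies $\nu_s$ by an increasing function. Hence $s^*$ increases continuously with $x\in[0,2]$, and $P_{s^*}$ strictly decreases. At $x=0$ the Gaussian Poincar\'e inequality gives $q_s<sP_s$, so $bP_{s^*}>1$. For $x\ge1$, (\ref{hm}) and (\ref{cs}) give $s(1-q_s)<q_s$. Thus $bP_s<b(1-q_s)<1$ at any solution. $\Box$

\section{The annealed count}

\subsection{General definitions}

Let $\nu$ be a probability density for $h$, with finite second moment and finite entropy $\Ent(\nu)=-\int\nu\log\nu$. Write $\av\cdot$ for its average, and set
\[
q=\av{m^2},\quad p=1-q,\quad s=bq,\quad A=\av{hm}/q,\quad\varrho^2=\av{h^2}/q .
\]
Note that $1\le A\le\varrho$. For $a\ge bp$ and $B\ge0$ define
\begin{align}
S(\nu,a,B)={}&\Ent(\nu)-\frac12\log2\pi s-\frac{\varrho^2}{2b}+\frac{(A-a)^2}{4b}+\Pi(B)\nonumber\\
&+x\Big[\av{\log2\cosh h}-\frac q2(A-a)+\frac b4p^2\Big],\label{S}\\
\Pi(B)={}&\av{\log(1+Bn)}-\frac{aB}b+\frac{B^2}{2b}.\nonumber
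\end{align}
The derivative $\Pi'$ is strictly convex, with $\Pi'(0)\le0<\Pi'(a)$. So $\Pi$ has a unique minimizer on $B\ge0$. It lies in $[0,a)$ and satisfies
\begin{equation}
a=B+b\Big\langle\frac n{1+Bn}\Big\rangle .
\label{Beq}
\end{equation}
The TAP equations correspond to $a=bp$. In that case $\Pi'(B)=B\,[1/b-\av{n^2/(1+Bn)}]$. The minimizer is then $B=0$ exactly when Plefka's condition $b\av{n^2}\le1$ holds. We put
\[
S(\nu)=\min_{B\ge0}S(\nu,bp,B),\qquad S_0(\nu)=S(\nu,bp,0).
\]

\medskip\noindent{\bf Proposition 1.} {\it The limit (\ref{phi}) exists and equals $\sup_\nu S(\nu)$.}

\medskip
This is the expected completion of \cite{fmm,bcg}. We give a proof because we need both bounds, with no cutoff on $m$.

\subsection{The modulus of the determinant}

\noindent{\bf Lemma 2.} {\it Let $D$ be a symmetric $k\times k$ matrix, and let $W$ be a GOE matrix with off-diagonal variance $v$. Suppose that $D-a>0$ and $v\,\mathrm{tr}(D-a)^{-1}\le a$. Put $G(D)=\min_{0\le\sigma\le a}\det(D-\sigma)\,e^{\sigma^2/2v}$. Then, with $C$ universal,}
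\[
G(D)\le\E|\det(D+W)|\le Ck^{3/4}G(D).
\]

\noindent{\it Proof.} We may take $D=\mathrm{diag}(d_j)$. For a set $U$ of indices let
\[
g_U(\sigma)=\sum_{j\in U}\log(d_j-\sigma)+\frac{\sigma^2}{2v}.
\]
Its derivative is concave, nonpositive at $0$ and nonnegative at $a$. The minimum on $[0,a]$ is therefore at the smallest root $\sigma_U$ of $\sigma=v\sum_{j\in U}(d_j-\sigma)^{-1}$. This root increases with $U$.

The mean principal minors $Q_U$ of $D+W$ obey the Heilmann-Lieb recursion \cite{hl}
\[
Q_{U\cup i}=d_iQ_U-v\sum_{j\in U}Q_{U\setminus j}.
\]
By induction they are positive and $Q_{U\cup i}/Q_U\ge d_i-\sigma_U$. Also
\[
\min g_{U\cup i}\le g_{U\cup i}(\sigma_U)=\min g_U+\log(d_i-\sigma_U).
\]
Hence $\log Q_U\ge\min g_U$, which gives the lower bound.

For the upper bound we use a duality of the type found in \cite{bh}. The function
\[
Q(z,r)=\E\det(D+W+z+r)\det(D+W+z-r)
\]
is a polynomial in $z$ and $r^2$. It\^o's formula and the resolvent identity give
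\[
\partial_vQ=-\tfrac14\big(\partial_z^2+\partial_r^2+4r^{-1}\partial_r\big)Q .
\]
The operator in parentheses is the Laplacian of $\mathbb R\times\mathbb R^5$. So, for a centred Gaussian vector $(Z,Y)\in\mathbb R\times\mathbb R^5$ with covariance $v/2$ times the identity,
\[
\E\det(D+W)^2=\E\prod_j\left[(d_j+iZ)^2+|Y|^2\right].
\]
Shift $Z\to Z+i\sigma$ and use $|(c+iZ)^2+|Y|^2|\le c^2e^{(Z^2+|Y|^2)/c^2}$. Writing $g$ and $\sigma_*$ for $g_U$ and $\sigma_U$ with $U=\{1,\dots,k\}$, we obtain
\[
\E\det(D+W)^2\le e^{2g(\sigma)}(1-\vartheta)^{-3},\qquad\vartheta=v\sum_j(d_j-\sigma)^{-2},
\]
provided $\vartheta<1$. Choose $\sigma=\sigma_*-\sqrt v$. Since $g''\le1/v$, we have $g(\sigma)\le g(\sigma_*)+\frac12$. The numbers $w_j=v(d_j-\sigma_*)^{-2}$ have sum at most $1$, because $g''(\sigma_*)\ge0$. By concavity,
\[
\vartheta=\sum_j\frac{w_j}{(1+\sqrt{w_j})^2}\le(1+k^{-1/2})^{-2}.
\]
Thus $(1-\vartheta)^{-1}\le1+\sqrt k$. $\Box$

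\subsection{The calculation}

We now prove Proposition 1. Here averages refer to the empirical law $\nu_h$ of the $h_i$. We set $a=bp$ and $e=m/|m|$, and we let $T=S-\Ent$, which makes sense for $\nu_h$.

The TAP equations read $\beta Jm=h+am$. At a solution, $-\beta F/N$ equals the square bracket in (\ref{S}). The vector $\beta Jm$ has covariance $s(1+ee^T)$, so its density at $h+am$ is
\[
2^{-1/2}(2\pi s)^{-N/2}\exp N\Big[-\frac{\varrho^2+2aA+a^2}{2b}+\frac{(A+a)^2}{4b}\Big].
\]
The Hessian of $\beta F$ is $\cH=D-\beta J-2s\,ee^T$, where $D=\mathrm{diag}(1/n_i+a)$. This $D$ satisfies the hypotheses of Lemma 2 with $v=b/N$, and
\[
G(D)=e^{N(a^2/2b+\min\Pi)}\prod_in_i^{-1}.
\]
For $m\neq0$ the gradient is a smooth nondegenerate Gaussian field. The Kac-Rice formula (\cite{aw}, Theorem 6.2 and Proposition 6.5) therefore expresses the mean in (\ref{phi}) as
\begin{equation}
2^{-1/2}\int dh\ \frac{\E\big[\,|\det\cH|\ \big|\ \nabla F(m)=0\big]}{G(D)}\ e^{NT(\nu_h)} .
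\label{kr}
\end{equation}

Under the conditioning, $(\cH m)_i=m_i/n_i-h_i-2sm_i$ is deterministic, and the block of $J$ on $e^\perp$ is still GOE. Choose an orthonormal basis with $e_1=e$ and $\cH e\in\mathrm{span}(e_1,e_2)$. Let $\cH^{(j)}$ be $\cH$ with its first $j$ rows and columns removed. Then
\begin{equation}
\det\cH=\cH_{11}\det\cH^{(1)}-\cH_{12}^2\det\cH^{(2)} .
\label{schur}
\end{equation}
By interlacing and $D-a\ge1$, Lemma 2 applies to both minors. The corresponding values of $G$ lie between $\|D\|^{-2}G(D)$ and $G(D)$.

{\it Upper bound.} We have $|\cH e|\le\max_i\sinh^2h_i+2s\le C|m|^2e^{2|h|}$. So the ratio in (\ref{kr}) is at most $CN^2|m|^2e^{4|h|}$. We split the integral into three regions.

First let $\varrho>K$. Here $T\le-\frac12\log2\pi s-\varrho^2/4b+C\varrho$. Moreover $s=b|h|^2/N\varrho^2$ and $|h|^2\le N\varrho^2$. The integrand is thus at most
\[
e^{CN}|h|^2(|h|^2/N)^{-N/2}e^{-(NK^2+|h|^2)/16b}.
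\]
In polar coordinates its integral is at most $e^{CN-NK^2/16b}$, with $C$ independent of $K$. This is negligible for large $K$.

Next let $\varrho\le K$ and $q\le\epsilon$. The expression $-\varrho^2/2b+(A-a)^2/4b$ is largest at $\varrho=A=1$. Hence $T+\frac12\log2\pi s\le c_0+o_\epsilon(1)$, where $c_0$ is its value at $\varrho=A=1$ and $\nu=\delta_0$. Also $dh\le e^{K^2\epsilon N}dm$, and
\[
\int_{|m|^2\le N}|m|^2(2\pi s)^{-N/2}\,dm=\exp\Big[\frac N2(1-\log b)+o(N)\Big].
\]
As $\epsilon\to0$, the rate of this region is therefore at most $c_0+\frac12(1-\log b)$. This is the limit of $S$ along centred Gaussians of vanishing variance, so it is at most $\sup S$.

Finally, the set $\{\varrho\le K,\ q\ge\epsilon\}$ is weakly compact. On it $T+\av{h^2}/2b$ is upper semicontinuous, because $s\le b$. Sanov's theorem for the Gaussian law of variance $b$, with Varadhan's upper bound \cite{dz}, bounds the rate by $\sup S$.

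{\it Lower bound.} By truncation it suffices to consider a bounded density $\nu$ with compact support. Restrict (\ref{kr}) to $h_1\in[\log N,\log N+1]$, with the other coordinates in the support of $\nu$ and with empirical law close to $\nu$. This set has volume at least $e^{N\Ent(\nu)-o(N)}$. On it $\|D\|\le CN^2$ and, for large $N$,
\[
\cH_{11}=\av{\sinh^2h-hm}/q-2s\ge1 .
\]
By (\ref{schur}), $\det\cH$ is affine in the independent Gaussian entry $\cH_{22}$, with slope $\cH_{11}\det\cH^{(2)}$. Its mean modulus is therefore at least $cN^{-1/2}\E|\det\cH^{(2)}|\ge cN^{-5}G(D)$. So the rate is at least $S(\nu)$. $\Box$

\section{The saddle point equations revisited}

\noindent{\bf Theorem 2.} {\it For every $\beta>1$ and $x\ge0$,}
\[
\phi(x)=\max\{S_0(\nu):\ b\av{n^2}\le1\}.
\]

\subsection{Freeing the Onsager coefficient}

We allow $a=bp+\kappa$ with $\kappa\ge0$, and put $\hat S(\nu,\kappa)=\min_BS(\nu,a,B)$. A free Onsager coefficient was used heuristically in \cite{abm}. For us, the one-sided constraint will fix the sign with which the Ward identity can be violated.

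Take $B=a$, and bound the entropy by that of a Gaussian. This gives
\begin{equation}
\hat S(\nu,\kappa)\le C-(\varrho^2+a^2)/8b .
\label{coer}
\end{equation}
The same bound holds for $S_0$. As in Section III, both functionals are weakly upper semicontinuous when $\varrho$ is bounded and $q$ is bounded below. Their superlevel sets within $\{q\ge\epsilon\}$ are therefore compact.

For fixed $B$ we use the variable $y=h+Bm$, and primes denote $d/dy$. Thus
\[
m'=\frac n{1+Bn},\qquad m''=-\frac{2mm'}{(1+Bn)^2}.
\]
The function $L=\log2\cosh h+Bm^2/2$ satisfies $L'=m$. Set
\[
A_B=\av{ym}/q,\qquad2\theta=A_B+B-a-xs .
\]
In the variables of \cite{cgpm} one has $\theta=B+\Delta+\beta^2qu$, so $\theta=0$ is their first BRST relation. The entropy of $y$ is $\Ent_y=\Ent(\nu)+\av{\log(1+Bn)}$. Completing squares in (\ref{S}), we find
\begin{equation}
S(\nu,a,B)=\Ent_y-\frac12\log2\pi s-\frac{\av{y^2}}{2s}+x\av L+\frac{\theta^2}b+\frac{xb}4(p^2-xq^2)+\frac{xBq}2 .
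\label{Sy}
\end{equation}
In particular $\partial_\kappa\hat S=-\theta/b$. By (\ref{hm}), a supersymmetric solution has $\theta=0$ at $\kappa=B=0$, and $S_0(\nu_s)=\psi(s/b)$.

\subsection{Stationarity}

Suppose that $\nu$ maximizes $\hat S(\cdot,\kappa)$ at fixed $q$, or that it maximizes $S_0$ at fixed $q$, in which case we set $\kappa=B=0$. In both cases (\ref{Beq}) holds, so that
\begin{equation}
A_B=2\theta+b\av{m'}+xs .
\label{AB}
\end{equation}
The minimizing $B$ is unique, so first variations may be computed at fixed $B$. Entropy is concave, so $\nu$ also maximizes the entropy plus the linearization of the other terms in (\ref{Sy}). By the Gibbs variational principle, $y$ has a density proportional to $e^V$, where
\[
V=-\frac{y^2}{2s}+xL+\frac\theta s\,ym+\frac\lambda2m^2
\]
for some $\lambda$. We introduce
\[
r=\frac{ym'}m,\qquad t=1-r=\frac{1-hn/m}{1+Bn},\qquad\alpha=\av{m^2m'},\qquad P=\av{m'^2},
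\]
\[
\Lambda=\frac{\av{m^2t}}{s\alpha}>0,\qquad\xi=\frac ys+\Lambda m,\qquad\cV=\av{(m'\xi-m/s)^2}>0 .
\]
The functions $t$ and $y/m$ are increasing, $m'$ is decreasing, and $n\le r\le1$. By the definition of $\Lambda$,
\[
\av{mm'\xi}=1/b,\qquad\cV=\av{m'^2\xi^2}-1/(bs).
\]

\medskip\noindent{\bf Lemma 3.} {\it One has $\lambda=\theta\Lambda$, that is,
\begin{equation}
V'=-y/s+xm+\rho,\qquad\rho=\theta\,(m/s+m'\xi).
\label{Vp}
\end{equation}
Along the family $e^{\eta m^2}\nu$, normalized and with $\kappa$ fixed, the derivative of the maximized functional at $\eta=0$ is}
\begin{equation}
\frac{dS}{dq}=\frac12(x\kappa-b\theta\cK),\qquad\cK=\Lambda\Big(\frac1b-P\Big)-\theta\cV-\av{(m''+2mm')\xi}.
\label{dq}
\end{equation}

\noindent{\it Proof.} Take $f=m$ in (\ref{ibp}) and use (\ref{AB}). This gives $\theta\av{ymm'}/s+\lambda\alpha=\theta/b$, which is $\lambda=\theta\Lambda$.

Next, $dS/dq=\partial_qS-\lambda/2$, where $\partial_q$ acts on the explicit dependence on $q$ in (\ref{Sy}), including that of $s$, $p$ and $\theta$. Direct differentiation gives
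\[
2q\,\partial_qS=\frac{\av{y^2}}s-1-\frac{2\theta A_B}b+2\theta q-xqA_B+xq\kappa .
\]
The choice $f=y$ in (\ref{ibp}) gives $\av{y^2}/s-1=xqA_B+\theta A_B/b+\theta\av{ym'\xi}$. Hence
\[
2q\,\frac{dS}{dq}=xq\kappa-\theta\big[A_B/b+q(\Lambda-2)-\av{ym'\xi}\big].
\]
Finally, $f=m'\xi$ gives
\[
\frac{\av{ym'\xi}}s=\av{m''\xi}+\frac{\av{m'}}s+\Lambda P+\frac xb+\frac\theta{bs}+\theta\av{m'^2\xi^2}.
\]
Together with (\ref{AB}), this shows that the square bracket equals $s\cK$. $\Box$

\medskip
When $\theta\ge0$, the function
\[
-\frac{V'}m=\frac y{sm}-x-\frac\theta s-\theta\Big(\frac rs+\Lambda m'\Big)
\]
is increasing. By (\ref{ibp}), its average with weight $mf\,e^V$ is $\av{f'}/\av{mf}$. So for odd functions $f_1,f_2$ that are positive on $y>0$,
\begin{equation}
f_2/f_1\ \text{increasing}\quad\Longrightarrow\quad\frac{\av{f_1'}}{\av{mf_1}}\le\frac{\av{f_2'}}{\av{mf_2}} .
\label{cheb}
\end{equation}
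This comparison drives the next two lemmas.

\subsection{Why $B=0$}

\noindent{\bf Lemma 4.} {\it If $\kappa=0$, $\theta\ge0$ and $B>0$, then $\cK\le0$.}

\medskip\noindent{\it Proof.} Here (\ref{Beq}) reads $1/b=\av{nm'}$, so $1/b-P=B\av{nm'^2}$. Put $c=1+(1+Bn)^{-1}$ and $f_1=mnm'$. Then
\[
m''+2mm'=2Bcmm'^2,\qquad f_1'=nm'^2-2cm^2m'^2 .
\]
Let $E$ be the average with weight $m^2m'e^V$. Put $z=E[m^2]$ and $R=(y/m)(1+Bn)^{-2}$, so that $cr=r+nR$ and $nR\le r$. Dropping $-\theta\cV$ from (\ref{dq}), we get
\[
\cK/B\le\Lambda\av{f_1'}-\frac{2\alpha}sE[r+nR].
\]
We may assume $\av{f_1'}>0$.

Apply (\ref{cheb}) with $f_2=mt=m-ym'$, whose derivative is $2m^2m'R$. This gives
\[
\Lambda\av{f_1'}\le\frac{2\alpha}s(1-z)E[R].
\]
It remains to prove that $(1-z)E[R]\le E[r+nR]$.

Apply (\ref{cheb}) again, with $f_2=m^4ym'$. Since $\av{f_1'}>0$, we get $\av{f_2'}>0$, that is,
\[
E[m^4R]<z/2+2E[m^2r]\le z/2+2zE[r].
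\]
Now $R=m^4R+nR+m^2nR$. We have $1-z\le E[r]$, and also $E[m^2nR]\le\min\{E[nR],\,zE[r]\}$. The last bound implies
\[
(1-z)E[m^2nR]\le zE[nR]+z(1-2z)_+E[r].
\]
Adding the three contributions,
\[
(1-z)E[R]\le E[nR]+\big[\,2z(1-z)+z/2+z(1-2z)_+\big]E[r].
\]
The bracket is at most $1$, because $2z(1-z)\le\frac12$ and $z/2+z(1-2z)_+\le\frac12$. $\Box$

\medskip\noindent{\it Proof of Theorem 2.} For $\epsilon>0$ the functional $\hat S+\epsilon\log q$ has a maximizer $(\nu_\epsilon,\kappa_\epsilon)$, by (\ref{coer}). Variation of $\kappa$ gives $\theta\ge0$ and $\theta\kappa=0$. Variation of $q$ gives
\[
b\theta\cK=x\kappa+2\epsilon/q>0 .
\]
Therefore $\theta>0$, $\kappa=0$ and $\cK>0$. By Lemma 4, $B=0$. So $\nu_\epsilon$ obeys Plefka's condition, and in particular $q\ge1-1/\beta$.

Let $\epsilon\to0$ along a convergent subsequence. The limit $\nu$ obeys Plefka's condition, and $(\nu,0)$ is a global maximizer of $\hat S$. Since $S(\cdot)=\hat S(\cdot,0)$, and $S=S_0$ under Plefka's condition, Proposition 1 completes the proof. $\Box$

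\medskip
For later use we record that this maximizer has
\begin{equation}
\kappa=B=0,\qquad\theta\ge0,\qquad\theta\cK=0 .
\label{max}
\end{equation}

\section{Role of the replicon}

From now on $\kappa=B=0$, so $y=h$ and $m'=n$. Then
\[
P=p-\alpha,\qquad1-P=q+\alpha,\qquad\cK=\Lambda(1/b-P)-\theta\cV .
\]
By (\ref{Vp}), $\rho$ is the logarithmic derivative of $\nu/\nu_s$, where $s=bq$. It has the sign of $\theta h$. Consequently
\begin{equation}
\theta\ \text{and}\ q-q_s\ \text{have the same sign, and}\ \nu=\nu_s\ \text{if}\ \theta=0 .
\label{sign}
\end{equation}
We will also need the expansion
\begin{equation}
t=m^2\tau,\qquad\tau=\sum_{k\ge0}\frac{2\,m^{2k}}{(2k+1)(2k+3)} ,
\label{tau}
\end{equation}
whose coefficients decrease and sum to $1$.

\subsection{Comparison with the supersymmetric measure}

\noindent{\bf Lemma 5.} {\it If $x\le2$ and $\theta\ge0$, then $P_s-P\ge(1-P_s)\av{mn\rho}$.}

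\medskip\noindent{\it Proof.} Put $j=1-n^2$ and $\bar\jmath=1-P_s$. Integration by parts gives
\[
P_s-P=2\int_0^\infty dh\,(\nu/\nu_s)'\int_h^\infty(j-\bar\jmath)\,\nu_s .
\]
Since $(\nu/\nu_s)'\ge0$ on $h>0$, it suffices to show that
\[
I(h)=\int_h^\infty(j-\bar\jmath)\,\nu_s-\bar\jmath\,mn\,\nu_s(h)\ge0 .
\]
We have $I(0)=I(\infty)=0$ and
\[
I'=m^2n\,\nu_s\Big[\bar\jmath\Big(3+\frac h{sm}-x\Big)-1-\frac{1-\bar\jmath}n\Big].
\]
The derivative of $h/m$ with respect to $1/n$ is $n\tau/2$, which decreases by (\ref{tau}). So the bracket is concave in $1/n$. If it is nonnegative at $h=0$, then $I$ first increases and then decreases, and we are done.

We must therefore check that $\bar\jmath\,(4+1/s-x)\ge2$. Use (\ref{ibp}) under $\nu_s$ with $f=j/h$, and put $\omega=m/h\in[n,1]$. We find that $\bar\jmath\,(4+1/s-x)-2$ is the $\nu_s$-average of
\[
4n^2\omega-(1+n)\omega^2+4j-xj(1-\omega)-2\ \ge\ 2(1+n^2)\omega-(1+n)\omega^2-2n^2 .
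\]
The right side is concave in $\omega$. It equals $1-n$ at $\omega=1$, and $n(1-n)(2-n)$ at $\omega=n$. Hence it is nonnegative. $\Box$

\subsection{Solutions that break the supersymmetry}

\noindent{\bf Lemma 6.} {\it If $\theta>0$ and $\cK=0$, then $x<2$ and $bP_s>1$.}

\medskip\noindent{\it Proof.} Let $E_n$ and $E_t$ be the averages with weights $m^2n\,\nu$ and $m^2t\,\nu$. Put $\chi=sn\xi/m=r+s\Lambda n$, and define
\[
z=E_n[m^2],\qquad c_n=E_n[\chi],\qquad c_t=E_t[\chi],\qquad\delta=E_t[t]-2E_n[t].
\]
Since $s\Lambda\alpha=\av{m^2t}$, we have
\begin{equation}
c_t=1-E_t[t]+E_n[t],\qquad c_n=c_t+\delta+s\Lambda(1-z).
\label{cc}
\end{equation}

{\it Step 1: two identities.} We have $\av{m^2\chi}=q$ and $\chi-1=s\Lambda n-t$. Therefore
\[
\cV=\av{m^2\chi(\chi-1)}/s^2=\Lambda\alpha(c_n-c_t)/s .
\]
So $c_n>c_t$, and $\cK=0$ becomes
\begin{equation}
\frac1b-P=\frac{\theta\alpha}s(c_n-c_t).
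\label{id1}
\end{equation}
Next take $f=mn$ in (\ref{ibp}). Using $\av{hmn}/s=1/b-\Lambda\alpha$ and $\av{mn\rho}=\theta\alpha(1+c_n)/s$, we get
\[
\frac1b-P=(\Lambda+x-2)\alpha+\frac{\theta\alpha}s(1+c_n).
\]
Comparison with (\ref{id1}) yields
\begin{equation}
\mu:=\frac\theta s(1+c_t)=2-x-\Lambda .
\label{id2}
\end{equation}
Thus $x<2$ and $\mu+\Lambda\le2$.

{\it Step 2: reduction.} Suppose that $P_s\le1/b$. Lemma 5 and (\ref{id1}) give $c_n-c_t\ge(1-1/b)(1+c_n)$, which is $(1+c_n)/b\ge1+c_t$. By (\ref{cc}), this reads
\[
(1+c_t+\delta)/b+q\Lambda(1-z)\ge1+c_t .
\]
Substitute $1/b=P+\mu\alpha(c_n-c_t)/(1+c_t)$, and use $1-P=q+\alpha$. We obtain
\begin{equation}
P\delta+\mu\Big(1+\frac\delta{1+c_t}\Big)\big[\alpha\delta+\av{m^2t}(1-z)\big]+\Lambda q(1-z)\ \ge\ (q+\alpha)(1+c_t).
\label{bad}
\end{equation}
The square bracket is $\alpha(c_n-c_t)$, so it is positive. We now show that (\ref{bad}) is impossible.

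{\it Step 3: moment bounds.} Let $M_k=\av{m^{2k}}$ and $\bar M_k=\av{m^{2k}n}$, so that $z=\bar M_2/\bar M_1$. Applied to consecutive odd powers of $m$, (\ref{cheb}) gives
\[
\frac{M_{k+2}}{M_{k+1}}\le\frac{2k+3}{2k+1}\,\frac{\bar M_{k+1}}{\bar M_k},\qquad k\ge0 .
\]
Also $z\le M_2/M_1\le M_3/M_2$. The cases $k=0,1$, together with $t\le m^2$, give
\begin{equation}
pz\le3\alpha,\qquad M_3/M_2\le\tfrac53z,\qquad\av{m^2t}(1-z)\le\tfrac53qz(1-z)\le\tfrac5{12}q .
\label{mom}
\end{equation}
From (\ref{tau}) and $h/m=\sum_km^{2k}/(2k+1)$ we have
\[
\tau^2\le\tfrac49+\tfrac59m^2,\qquad\tau h/m\ge\tfrac23+\tfrac{16}{45}m^2+\tfrac{74}{315}m^4 .
\]
Put $w=\bar M_3/\bar M_2$. The case $k=2$ and Jensen's inequality give
\[
\frac{E_t[t]}{1-E_t[t]}=\frac{\av{m^6\tau^2}}{\av{m^4n\,\tau h/m}}\le\frac{M_3}{\bar M_2}\cdot\frac{\frac49+\frac79w}{\frac23+\frac{16}{45}w+\frac{74}{315}w^2}\le\frac{M_3}{\bar M_2}.
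\]
The last step holds because $70-133w+74w^2$ has negative discriminant. Hence
\[
E_t[t]\le M_3/M_2\le\min\{1,\tfrac53z\}.
\]
Since $E_n[t]\ge\frac23z$, it follows that
\[
c_t\ge\max\{1-z,\tfrac23z\}\ge\tfrac25,\qquad\delta\le\min\{\tfrac13z,\,1-\tfrac43z\}\le\tfrac15 .
\]

{\it Step 4: contradiction.} By (\ref{mom}), $P\delta\le(p-\alpha)\delta_+\le\alpha-\alpha\delta_+$. Also $\delta/(1+c_t)\le\frac17$. As $\mu+\Lambda\le2$, the left side of (\ref{bad}) is at most
\[
\alpha-\alpha\delta_++2\max\Big\{\tfrac87\big(\alpha\delta_++\tfrac5{12}q\big),\ q(1-z)\Big\}.
\]
With the first entry of the maximum, this is at most
\[
\tfrac{44}{35}\alpha+\tfrac{20}{21}q<\tfrac75(q+\alpha)\le(q+\alpha)(1+c_t).
\]
With the second, it is at most $\alpha+2q(1-z)<(q+\alpha)(1+c_t)$, because $1-z\le\min\{1,c_t\}$. Both contradict (\ref{bad}). $\Box$

\subsection{The stable side}

Let $x\ge x_c$, and let $\nu$ be the maximizer in (\ref{max}). Suppose that $\theta>0$. Lemma 6 gives $x<2$ and $bP_s>1$. By (\ref{sign}), $q_s<s/b$, so Lemma 1 gives $s>s^*$. Since $P_s$ decreases with $s$, we get $bP_{s^*}>1$. This contradicts $x\ge x_c$.

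Hence $\theta=0$. By (\ref{sign}), $\nu=\nu_s$ is a supersymmetric solution, and $\phi(x)=\psi(s/b)\le\Psi(x)$. Conversely, by Lemma 1 every supersymmetric solution obeys Plefka's condition, so Theorem 2 gives $\phi(x)\ge\Psi(x)$. This proves the first half of Theorem 1.

\subsection{The unstable side}

Let $x<x_c$ and $q^*=s^*/b$. The supersymmetric solution now violates Plefka's condition. This alone does not compare $\phi$ with $\Psi$, so we argue as follows.

Let $\mathcal R(q)$ be the maximum of $S_0$ at overlap $q$, without Plefka's constraint. It is upper semicontinuous by compactness. It is lower semicontinuous because a maximizer can be tilted by $e^{\eta m^2}$. It tends to $-\infty$ as $q\to1$, by (\ref{coer}).

By (\ref{sign}) and Lemma 1, the only maximizer at $q^*$ is $\nu_{s^*}$. Thus $\mathcal R(q^*)=\Psi(x)$. For the same reason, every maximizer at $q>q^*$ has $\theta>0$. For such a maximizer, (\ref{dq}) reads
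\begin{equation}
\frac{dS_0}{dq}=\frac{b\theta}2\Big[\theta\cV+\Lambda\Big(P-\frac1b\Big)\Big],
\label{up}
\end{equation}
which is positive whenever $bP\ge1$.

As $q\downarrow q^*$ the maximizers converge to $\nu_{s^*}$, by compactness and continuity of $\mathcal R$. They therefore have $bP>1$ on some interval $(q^*,q^*+\eta)$. On that interval $\mathcal R$ has a positive lower right derivative, so it is strictly increasing.

The maximum of $\mathcal R$ over $q\ge q^*$ thus exceeds $\Psi(x)$, and it is attained at some $q>q^*$. There (\ref{up}) vanishes, which forces $bP<1$. The corresponding density is admissible in Theorem 2, and so $\phi(x)>\Psi(x)$. This completes the proof of Theorem 1. $\Box$

\section{Connection with the Legendre transform and the statics}

Theorem 1 gives the complexity at fixed free energy on the stable side. Let $x>x_c$ be a point where $\Psi$ is differentiable. This includes all $x\in(x_c,2)$ and, since $\phi$ is convex, all but countably many larger $x$. Put $\beta f=-\Psi'(x)$. Let $\mathcal N_\eta(f)$ be the number of nonzero TAP solutions with $|F/N-f|\le\eta$.

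The solutions with $\pm(F/N-f)>\eta$ contribute to the mean in (\ref{phi}) at most
\[
\exp N\big[\Psi(x\mp\gamma)\mp\gamma\beta f-\gamma\beta\eta+o(1)\big].
\]
For small $\gamma>0$ this is exponentially smaller than $e^{N\Psi(x)}$. So, as $N\to\infty$ and then $\eta\to0$,
\begin{equation}
\frac1N\log\E\,\mathcal N_\eta(f)\longrightarrow\Psi(x)+x\beta f=\beta x\,(f-F_{1RSB}).
\end{equation}
This is the CGPM complexity \cite{cgpm}, in the Legendre form of \cite{monasson}. Here it holds for all nonzero solutions, with no restriction on their index or on their fields.

Now let $Z=\sum_{\sigma\in\{\pm1\}^N}e^{\beta\sigma\cdot J\sigma/2}$. At $x=1$ we have $\psi(q)=\log2+\beta^2/4=N^{-1}\log\E Z$ for every $q$, and the solution $m=0$ has weight exactly $\E Z$. Since $x_c<1$, for every $\beta>1$ we obtain
\begin{equation}
\lim_{N\to\infty}\frac1N\log\E\sum_{\nabla F(m)=0}e^{-\beta F(m)}=\frac1N\log\E Z .
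\end{equation}
This is the one-replica case of the identity of De Dominicis and Young \cite{ddy}, at the exponential scale.

For $0<x<1$, Talagrand \cite{tal} proved that $\lim N^{-1}\log\E Z^x$ is $x$ times the infimum of the Parisi functional over measures with mass at least $x$ at the origin. The choice $x\delta_0+(1-x)\delta_{q^*}$ bounds this limit by $\Psi(x)$. So for $0<x<x_c$ the annealed TAP sum is exponentially larger than $\E Z^x$. Finally, $\Psi(0)=0$, so the mean number of TAP solutions is exponentially large at every $\beta>1$.

\section{Conclusions}

For the zero-field SK model below its critical temperature, we have determined exactly when the BRST formula gives the annealed weighted count of nonzero TAP solutions. It does so on the closed half-line where its replicon is nonnegative, and it is a strict underestimate for every other $x\ge0$. No distant maximizer takes over before the local instability is reached. On both sides of the transition, the choice $B=0$ of Bray and Moore gives the correct rate when the maximum is taken under Plefka's condition.

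According to the numerical solution in \cite{clpr}, the part of the CGPM curve with positive complexity lies on the unstable side. The exact part then describes exponentially rare solutions of low free energy. Our results concern means only, and they do not determine the typical number of solutions. Lemmas 3 to 6 use the two-body form of the interaction, so whether the criterion is also exact for $p$-spin models is not decided here.

\end{document}
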